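# Approximate stationary points of distributed OPF in logarithmically many regional solves on a fixed network

Claude

*Autonomous unpublished manuscript*

## Abstract

Erseghe's distributed algorithm for optimal power flow (OPF) certifies stationarity only if its penalty parameters stay bounded, and it has no rate. Later methods reach accuracy $\varepsilon$ in a number of steps polynomial in $1/\varepsilon$. This paper gives a randomized method that needs $O(\log(1/\varepsilon))$ regional solves in the worst case, for compact semialgebraic problems with Lipschitz costs and a fixed description size. With probability at least $1-\varepsilon$, it returns either an $\varepsilon$-KKT point or an $\varepsilon$-stationary point of the constraint violation. The first case always holds from a feasible start.

The bound requires no constraint qualification, second-order condition, or bound on the multipliers. Regional solvers must be global, or local with a controlled response to infeasible warm starts. For normalized OPF data on a fixed network, and fixed solver constants, the bound is uniform over admittances, loads, limits, and starting points. A two-region example shows that the logarithmic order is optimal for the abstract problem class. The method uses network-wide scalar sums, and its constant grows very fast with the network size.

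**Keywords:** Alternating direction methods; Convergence guarantee; Distributed processing; Optimal power flow; Semialgebraic optimization; Worst-case complexity

## Introduction

When a grid is operated by several regions, it is natural to let each region optimize its own part and negotiate only the quantities on the tie lines. The expensive step of such a scheme is a non-convex regional OPF. The basic questions are what the negotiation delivers, and how many regional solves it takes.

Erseghe [1] addressed the first question with an alternating direction method whose penalties increase. Theorem 4 of [1] states that limit points satisfy the Karush Kuhn Tucker (KKT) conditions when the penalties stay bounded. For unbounded penalties, Theorem 5 states convergence of the boundary variables, with no claim of feasibility or stationarity. Neither theorem gives a rate, and the penalties keep growing in the reported experiments.

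Subsequent work supplied rates. The two-level method of Sun and Sun [2,3] handles general compact regional sets in $O(\varepsilon^{-4})$ iterations, and their dual descent method [4] reaches $O(\varepsilon^{-3})$ or $O(\varepsilon^{-2})$ under further conditions. Most recently, Lin et al. [5] proved $O(\varepsilon^{-2})$ for fixed-penalty ADMM under prox-regularity and subtransversality. Their rate becomes linear when the Kurdyka-Łojasiewicz exponent is at most $1/2$.

Faster rates are known near a solution. ALADIN, as used by Engelmann et al. [6], attains them at regular minimizers. For singular solutions, Morgan et al. [7], Karapetyants et al. [8], Basu and Mohammad-Nezhad [9], and Mohammad-Nezhad et al. [10] exploit fractional power expansions of solution paths. Such expansions concern the last stretch of a path and do not bound the work needed to reach it. Symbolic methods, e.g., Renegar's [11], have uniform bounds, but they need the polynomials of all regions in one place.

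We prove a logarithmic bound that covers the entire run, holds uniformly in the data, and accesses the regional models only through their solvers. The bounded-penalty hypothesis of [1] disappears. To our knowledge, the earlier worst-case bounds for this kind of access are all polynomial in $1/\varepsilon$. We also prove a matching lower bound.

The method releases one boundary variable at a time. As that variable moves, the stationary points trace an algebraic curve. A bounded number of probes determines a whole branch of the curve to high accuracy, and bisection then finds the best point on it. Several ingredients are borrowed. Adding one variable at a time along a curve is reminiscent of the polynomial system solver of Giusti et al. [12]. Fitting one bivariate polynomial to samples from several unknown branches is an idea of Ar et al. [13]. Our extrapolation estimate follows the use of multivalent functions by Roytwarf and Yomdin [14], and of chains of discs by Friedland and Yomdin [15].

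Compared with [1], we assume semialgebraic data, Lipschitz costs, and network-wide sums. We also ask more of a solver that is only local. Our constant is very large, so the improvement on [2-5] concerns the dependence on accuracy, not on network size.

The paper first recalls the OPF problem. It then presents the method in abstract form and proves its guarantees, applies it to OPF, and closes with the lower bound.

## The OPF problem

### Standard formulation

Let $V_i$, $P_i$, and $Q_i$ be the voltage and the active and reactive power at node $i$, and let $Y$ be the admittance matrix. The problem is

$$
\begin{aligned}
\min\ &\textstyle\sum_i f_i(P_i)\\
\text{s.t. }&P_i+\mathrm jQ_i=V_i\textstyle\sum_l Y_{il}^*V_l^*,\\
&\underline V_i\le |V_i|\le \overline V_i,\quad \underline P_i\le P_i\le\overline P_i,\quad \underline Q_i\le Q_i\le \overline Q_i ,
\end{aligned}\tag{1}
$$

where we take the costs $f_i$ to be continuous and piecewise polynomial.

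### Region-based formulation

We use the decomposition of [1]. Region $k$ keeps a real vector $x_k$ containing its own voltages and copies of the adjacent ones. Its constraints define a compact set $\mathcal X_k$ through quadratic inequalities, and its cost is $F_k(x_k)$.

A matrix $A_k$ extracts the weighted sum and difference of the end voltages of each tie line. The regions agree when the stacked vector $[A_kx_k]$ lies in a linear space $\mathcal Z$. This space has an orthonormal basis in which every vector involves only the two regions sharing one tie line.

## The distributed approach

### Reference optimization problem

With $\mathcal X=\prod_k\mathcal X_k\subset\mathbb R^n$, $F=\sum_kF_k$, and $A=\operatorname{diag}(A_k)$, the problem reads

$$
\min F(x)\quad\text{s.t.}\quad x\in\mathcal X,\quad z\in\mathcal Z,\quad Ax=z. \tag{2}
$$

Let $d=\dim\mathcal Z$, let $L$ be the orthogonal projector onto $\mathcal Z$, and put $L^\perp=I-L$. A set has *complexity at most $B$* if it is a Boolean combination of at most $B$ polynomial inequalities of degree at most $B$. Their coefficients are unrestricted.

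**Assumption 1. (Data)** The set $\mathcal X$ is nonempty, compact, and contained in the unit ball, and $\|A\|\le1$. The function $F:\mathcal X\to[-1,1]$ is $1$-Lipschitz, and its graph has complexity at most $B$.

The unit bounds are a normalization. We call $(n,d,B)$ the *format* of the problem.

Let $f$ equal $F$ on $\mathcal X$ and $+\infty$ elsewhere. We write $\partial f$ for the regular (Fréchet) subdifferential and $N_{\mathcal X}$ for the limiting normal cone. Extending $F$ to a $1$-Lipschitz function on $\mathbb R^n$, the sum rule [16, Exercise 10.10] gives

$$
\operatorname{dist}(v,N_{\mathcal X}(x))\le1\qquad\text{for all }v\in\partial f(x). \tag{3}
$$

We call $x\in\mathcal X$ *$\varepsilon$-stationary* if

$$
\operatorname{dist}(-A^T\lambda,\partial f(x))\le\varepsilon\quad\text{for some }\lambda\perp\mathcal Z \tag{4}
$$

and, in addition,

$$
\|L^\perp Ax\|\le\varepsilon\qquad\text{or}\qquad \operatorname{dist}\Big(-\frac{A^TL^\perp Ax}{\|L^\perp Ax\|},\,N_{\mathcal X}(x)\Big)\le\varepsilon. \tag{5}
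$$

In the first case, $x$ is an *$\varepsilon$-KKT point*, with $z=LAx$. In the second, it is approximately stationary for the primal gap $\|L^\perp Ax\|$. The second outcome must be allowed because (2) may be infeasible. These are first-order conditions, and we do not infer local minimality from them.

### Penalty formalization

Fix a penalty $1/r$ with $0<r\le1$, and an orthonormal basis $e_1,\dots,e_d$ of $\mathcal Z$. For $0\le j\le d$, define

$$
\ell_i=A^Te_i,\qquad B_j=A^TA-\sum_{i\le j}\ell_i\ell_i^T,\qquad h_j(x;w)=rF(x)+\tfrac12x^TB_jx-w^Tx. \tag{6}
$$

Then $\|\ell_i\|\le1$ and $0\preceq B_j\preceq B_0\preceq I$.

The function $h_0$ is separable over regions. For $w=A^T(z-r\lambda)$, minimizing it is the regional update (24) of [1] with uniform penalty $1/r$. At the other end,

$$
h_d(x;0)=rF(x)+\tfrac12\|L^\perp Ax\|^2
$$

is the scaled penalty function of (2). A *regional solve* is one parallel call of all regional solvers on $h_0$.

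**Assumption 2. (Solver reliability)** There are $C_S\ge0$ and $\alpha\in(0,1]$ with the following property. Given $r$, $w$, a warm start $\hat x\in[-1,1]^n$, and a tolerance $\xi>0$, a regional solve returns a point $x\in\mathcal X$, together with its cost, such that

$$
\begin{aligned}
&\operatorname{dist}(w-B_0x,\,r\partial f(x))\le\xi,\\
&h_0(x;w)\le h_0(y;w)+C_S(1+\|w\|)\|y-\hat x\|^\alpha+\xi\quad\text{for all }y\in\mathcal X .
\end{aligned}\tag{7}
$$

The answers may depend on the entire past, but not on future random draws.

A global solver satisfies (7) with $C_S=0$. The local solver of [1] returns a local minimizer no worse than a feasible warm start. It satisfies (7) if it is preceded by a restoration step that moves $\hat x$ into $\mathcal X$ by at most a constant times $\operatorname{dist}(\hat x,\mathcal X)^\alpha$. This follows because $h_0$ is $(2+\|w\|)$-Lipschitz on $\mathcal X$. Different calls need not return related local minimizers.

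### Recursive search for a stationary point

The routine $\mathrm{Search}(j,w,x,\delta)$ starts from $x\in\mathcal X$ and seeks $x^+\in\mathcal X$ with

$$
\operatorname{dist}(w-B_jx^+,\,r\partial f(x^+))\le\delta,\qquad h_j(x^+;w)\le h_j(x;w)+\delta. \tag{8}
$$

For $j=0$, one regional solve does this. For $j\ge1$, we perturb $w$ to a nearby $\tilde w$ and write $\ell=\ell_j$ and $h=h_j(\cdot;\tilde w)$. Levels $j$ and $j-1$ are linked by

$$
H(x,s):=h(x)+\tfrac12(\ell^Tx-s)^2=h_{j-1}(x;\tilde w+s\ell)+\tfrac12s^2. \tag{9}
$$

It therefore suffices to find a scalar $s$ at which level $j-1$ returns a point with $\ell^Tx\approx s$.

The routine has three integer parameters $N,D,m$. We set

$$
K=ND^2+1,\qquad M=2mn+5,\qquad \Lambda=3d+10,\qquad \gamma=\delta^3,\qquad\theta=\delta^m.
$$

It collects $K$ probes $(s_i,x^{(i)})$ near a point $s_0$ and processes them by the following two operations. The norm of a polynomial is the Euclidean norm of its coefficients.

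**Fitting.** Consider each of the $n+1$ coordinates of $(x^{(i)},H(x^{(i)},s_i)/\Lambda)$ in turn, and call its values $y_i$. Choose a polynomial $\pi(s,y)$ of degree at most $D$ and norm $1$ that minimizes $\sum_i\pi(s_i,y_i)^2$. Form the planar set

$$
T_\pi=\big\{(s,y)\in[-3,3]\times[-1,1]:\ |\pi(s,y)|\le\theta,\ \ \|\pi(s,\cdot)\|\ge\sqrt\theta\big\}. \tag{10}
$$

Cut $[-3,3]$ at its ends, at $s_0$, and at further points, so that over each resulting open interval every $T_\pi$ is a possibly empty union of disjoint bands with continuous, monotone edges. The numbers of cuts and bands can be bounded in terms of $n$ and $D$, by fact (F1) below.

An *arc* is a choice of one band for each coordinate over the same interval. The lower edges of these bands define a prediction $(\hat x(s),\hat\varphi(s)/\Lambda)$.

**Bisection.** To *test* an arc at $s$, perform a regional solve with linear term $\tilde w+(B_0-B_j)\hat x(s)$, warm start $\hat x(s)$, and tolerance $\delta^4$. The test *passes* if its output $x'$ satisfies

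$$
h(x')\le\hat\varphi(s)+\delta^3.
$$

For each arc whose interval is longer than $2\gamma$, let $p$ be the interior point at distance $\gamma$ from the end nearer to $s_0$, and let $q$ be the other end. Test $p$. Then, while $|q-p|>\gamma$, test the midpoint. It replaces $p$ if it passes, and $q$ otherwise.

---

**Algorithm 1:** $\mathrm{Search}(j,w,x,\delta)$

1. If $j=0$, return the regional solve with linear term $w$, warm start $x$, and tolerance $\delta$.
2. Draw $\tilde w$ uniformly from $w+[-\delta^2,\delta^2]^n$.
3. Perform at most $2N+1$ passes of the following steps:
   - (a) Draw $s_0$ uniformly from $\ell^Tx+[0,\delta^2]$.
   - (b) For $i=1,\dots,K$, set $s_i=s_0+i\gamma$ and $x^{(i)}=\mathrm{Search}(j-1,\tilde w+s_i\ell,x,\delta^M)$.
   - (c) If $|\ell^Tx^{(i)}-s_i|\le\delta/2$ for some $i$, return $x^{(i)}$.
   - (d) Carry out the fitting and the bisections.
   - (e) Replace $x$ by the point with least $h$ among the probes and test outputs of this pass.
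4. Abort the entire computation.

---

### Convergence guarantees

**Theorem 1. (Logarithmic worst-case bound)** *Under Assumptions 1 and 2, there are integers $N,D,m$ and constants $C,\varepsilon_0>0$, depending only on the format and on $(C_S,\alpha)$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $x_0\in\mathcal X$, and $r=\varepsilon^2/6$, and run $\mathrm{Search}(d,0,x_0,r\varepsilon)$. Then:*

1. *The run uses at most $C\log(1/\varepsilon)$ regional solves, each with tolerance at least $\varepsilon^C$.*
2. *It aborts with probability at most $\varepsilon$.*
3. *If it does not abort, its output $x$ is $\varepsilon$-stationary, with $\lambda=L^\perp Ax/r$.*
4. *If, in addition, $x_0$ is feasible, then $x$ is an $\varepsilon$-KKT point and $F(x)\le F(x_0)+\varepsilon$.*

The proof uses three published facts.

- **(F1)** A set defined by a fixed first-order formula from sets of bounded complexity and arbitrary real parameters has bounded complexity. Such sets have cylindrical decompositions into boundedly many cells of bounded complexity. A function of one variable whose graph has bounded complexity is continuous and monotone between boundedly many points [17].
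- **(F2)** The graph of the regular subdifferential of a semialgebraic function on $\mathbb R^n$ has dimension at most $n$ [18].
- **(F3)** If $g(\zeta)=\sum a_k\zeta^k$ is holomorphic for $|\zeta|<1$ and takes no value more than $\nu$ times, then $|g(\zeta)|\le C_\nu(1-|\zeta|)^{-2\nu}\max_{0\le k\le\nu}|a_k|$. This is Cartwright's theorem [19, Chapter 2].

From now on, $C$ denotes constants depending only on the format and on $(C_S,\alpha)$, and $\delta$ lies below a threshold with the same dependence. Lemma 1 fixes $N$ and $D$. Lemma 3 then gives an exponent $c$ depending only on these, and we choose

$$
m\ge\max\{3c+1,\ 8D/\alpha\}. \tag{11}
$$

Every probe has $|s_i|\le2$, so each level of recursion adds at most $3$ to $\|w\|$. Hence $\|\tilde w\|\le3d$ throughout the run. On $\mathcal X\times[-3,3]$, the function $H$ is therefore $C$-Lipschitz and satisfies $|H|\le\Lambda$.

For a fixed level $j\ge1$, denote the stationary points of the level below by

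$$
\mathcal C(u)=\{x\in\mathcal X:\ u-B_{j-1}x\in r\partial f(x)\}.
$$

By (F1), the graph of $\mathcal C$ has bounded complexity, uniformly in $r$ and $A$. It is an invertible linear image of the graph of $\partial f$, so by (F2) it has dimension at most $n$.

**Lemma 1. (Branches)** *There are $N,D$, depending only on the format, such that the following holds for almost every $\tilde w$. There are a set $\Sigma\subset[-3,3]$ of at most $N$ points, including $\pm3$, and at most $N$ maps $\chi$, called branches, each defined on an open interval between consecutive points of $\Sigma$. With $\varphi(s)=H(\chi(s),s)$, we have:*

1. *For $s\in[-3,3]\setminus\Sigma$, the set $\mathcal C(\tilde w+s\ell)$ consists of the branch values at $s$.*
2. *For each coordinate $y$ of $(\chi,\varphi/\Lambda)$, one nonzero polynomial $\pi^*$ of degree at most $D$ satisfies $\pi^*(s,y(s))=0$ on all branches.*
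3. *Each such coordinate extends holomorphically to the open disc of radius $\operatorname{dist}(t,\Sigma)$ about any point $t$ of its interval.*
4. *$|\varphi'|\le4$.*

**Proof.** The set of $u$ for which $\mathcal C(u)$ is infinite has dimension less than $n$. By Fubini's theorem, for almost every $\tilde w$ the set of $s$ with infinite $\mathcal C(\tilde w+s\ell)$ is null. Being semialgebraic, it is finite.

Apply (F1) to the set of triples $(s,x,H(x,s)/\Lambda)$ with $|s|\le3$ and $x\in\mathcal C(\tilde w+s\ell)$. Its cells over open intervals have finite fibers, so they are graphs of continuous maps. This gives point 1.

For each coordinate, the union of the corresponding planar graphs has bounded complexity and empty interior. The product of the nonzero polynomials describing it therefore vanishes on it. Let $\pi^*$ be the square-free part of this product. This gives point 2.

The leading coefficient and the discriminant of $\pi^*$ with respect to $y$ are nonzero polynomials in $s$ of bounded degree. Add to $\Sigma$ the real parts of their complex zeros, whenever these real parts lie in $[-3,3]$, and split the branches accordingly. Over each disc in point 3, the roots of $\pi^*(s,\cdot)$ are distinct and holomorphic. A continuous root on the real diameter coincides with one of them, which proves point 3.

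Finally, $v=\tilde w+s\ell-B_{j-1}\chi(s)$ is a regular subgradient of $rf$ at $\chi(s)$. The subgradient inequality, applied along the branch on both sides of $s$, gives $(rF\circ\chi)'=v^T\chi'$. Differentiating (9) yields $\varphi'(s)=s-\ell^T\chi(s)$, and point 4 follows. $\square$

Probes are only approximately stationary. The next lemma shows that they nevertheless tend to lie near branches. Call $u$ *unstable* if there are $u'$ with $\|u'-u\|\le\delta^M$ and $x\in\mathcal C(u')$ with $\operatorname{dist}(x,\mathcal C(u))>\delta^{2m}$.

**Lemma 2. (Stability)** *A point drawn uniformly from any axis-parallel cube of side $2\delta^2$ is unstable with probability at most $C\delta^3$.*

**Proof.** Cover the unit ball by at most $C\delta^{-2mn}$ boxes of diameter $\delta^{2m}$. For one box $E$, put

$$
W_0=\{u:\mathcal C(u)\cap E\ne\emptyset\},\qquad W_i=W_0+\big([-\delta^M,\delta^M]^i\times\{0\}^{n-i}\big).
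$$

Every unstable point belongs to $W_n\setminus W_0$ for some box.

By (F1), a line in the $i$th coordinate direction meets $W_{i-1}$ in at most $C$ intervals or points. It therefore meets $W_i\setminus W_{i-1}$ in a set of length at most $C\delta^M$. So $W_n\setminus W_0$ has probability at most $C\delta^{M-2}$. Summing over the boxes gives $C\delta^{M-2-2mn}=C\delta^3$. $\square$

For a branch defined on an interval $I$, put

$$
J=\{s\in I:\operatorname{dist}(s,\Sigma)\ge\gamma\}.
$$

**Lemma 3. (Propagation)** *There is $c$, depending only on $N$ and $D$, with the following property. Let $y$ be a coordinate of $(\chi,\varphi/\Lambda)$ for a branch on $I$, and let $s_0\in I$ satisfy $\operatorname{dist}(s_0,\Sigma)\ge2K\gamma$, where $\gamma\le1/2$. Let $\mathcal S$ consist of $D^2+1$ of the points $s_0+i\gamma$, $1\le i\le K$. Then every polynomial $\pi$ of degree at most $D$ satisfies*

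$$
\max_{s\in J}|\pi(s,y(s))|\le\gamma^{-c}\max_{s\in\mathcal S}|\pi(s,y(s))|.
$$

**Proof.** Put $\nu=D^2$. Suppose first that $g$ is holomorphic in the unit disc, and is either constant or takes no value more than $\nu$ times. We claim that

$$
\max_{|\zeta|\le1/2}|g(\zeta)|\le C(\nu,\beta)\max_{0\le i\le\nu}|g(\zeta_i)| \tag{12}
$$

whenever the points $\zeta_i$ have modulus at most $1/2$ and mutual distances at least $\beta>0$.

For nonconstant $g$, normalize so that $\max_{k\le\nu}|a_k|=1$. By (F3), these functions are locally uniformly bounded. If (12) failed, a sequence of them would converge locally uniformly to a nonzero function with $\nu+1$ distinct zeros. By Hurwitz's theorem, late members of the sequence would also have $\nu+1$ zeros. This contradiction proves (12).

Now take $g(s)=\pi(s,y(s))$ on a disc from Lemma 1. The graph of $y$ lies in an irreducible complex curve of degree at most $D$. By Bézout's theorem, $g$ is constant or takes each value at most $\nu$ times. Define

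$$
\varrho(t)=\min\{\operatorname{dist}(t,\Sigma),\ 2K\gamma+|t-s_0|\},\qquad G(t)=\max_{s\in\mathbb R,\ |s-t|\le\varrho(t)/2}|g(s)|.
$$

Since $\varrho(s_0)=2K\gamma$, inequality (12) with $\beta=1/(2K)$ gives $G(s_0)\le C\max_{\mathcal S}|g|$.

The function $\varrho$ is $1$-Lipschitz. So if $|t'-t|\le\varrho(t)/4$, the interval $|s-t'|\le\varrho(t')/5$ lies inside $|s-t|\le\varrho(t)/2$. Apply (12) on the disc of radius $\varrho(t')$ about $t'$, using $\nu+1$ equally spaced points of the former interval. This gives $G(t')\le CG(t)$.

A full step of length $\varrho(t)/4$ contributes at least $1/5$ to $\int dt/\varrho(t)$. Moreover, $\int_Jdt/\varrho(t)=O(\log(1/\gamma))$, with an absolute constant. Every point of $J$ is thus reached from $s_0$ in $O(\log(1/\gamma))$ steps, and the accumulated factor is at most $\gamma^{-c}$. $\square$

Call a pass *regular* if $\tilde w$ is as in Lemma 1, $\operatorname{dist}(s_0,\Sigma)\ge\delta^{5/2}$, and none of the points $\tilde w+s_i\ell$ is unstable.

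**Lemma 4. (Progress of a pass)** *Suppose the probes of a pass satisfy (8) at level $j-1$ with tolerance $\delta^M$, and the pass replaces $x$ by $x^{\rm new}$ in step (e). Then*

$$
h(x^{\rm new})\le h(x)-\delta^2/9. \tag{13}
$$

*If the pass is regular, there is also a branch whose value $\mu=\min_J\varphi$ satisfies*

$$
\mu\le h(x)+C\delta^3,\qquad h(x^{\rm new})\le\mu+C\delta^3. \tag{14}
$$

**Proof.** Since $|\ell^Tx-s_i|\le2\delta^2$, relations (8) and (9) give

$$
H(x^{(i)},s_i)\le H(x,s_i)+\delta^M\le h(x)+3\delta^4. \tag{15}
$$

Step (c) did not return, so $h(x^{(i)})\le H(x^{(i)},s_i)-\delta^2/8$. This proves (13).

Assume now that the pass is regular. All $s_i$ lie in the same interval between points of $\Sigma$, and in its subinterval $J$. By (8), each $x^{(i)}$ belongs to $\mathcal C(u')$ for some $u'$ within $\delta^M$ of $\tilde w+s_i\ell$. It is therefore within $\delta^{2m}$ of a branch value at $s_i$.

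Since $K=ND^2+1$, one branch $\chi$ accounts for at least $D^2+1$ probes. At any of them, $\varphi(s_i)\le H(x^{(i)},s_i)+C\delta^{2m}$. Together with (15), this gives the first inequality in (14).

*Accuracy of the fit.* Fix a coordinate. The normalized polynomial $\pi^*$ is at most $C\delta^{2m}$ in modulus at all $K$ data points. By least squares optimality, so is the fitted polynomial $\pi$. Thus $|\pi(s_i,y(s_i))|\le C\delta^{2m}$ at $D^2+1$ points of the selected branch. Lemma 3 and (11) give

$$
|\pi(s,y(s))|\le C\delta^{2m-3c}\le\theta\qquad\text{for all }s\in J. \tag{16}
$$

Suppose a univariate polynomial of degree at most $D$ has norm at least $a$, and has modulus at most $b$ on a subinterval of $[-3,3]$. Lagrange interpolation at equally spaced points shows that this subinterval has length at most $C(b/a)^{1/D}$. We use this twice.

First, every band of (10) has height at most $C\theta^{1/(2D)}\le C\delta^{4/\alpha}$. Second, some coefficient of $\pi(s,\cdot)$ is a polynomial in $s$ of norm at least $(D+1)^{-1/2}$. Hence the set of $s\in[-3,3]$ where $\|\pi(s,\cdot)\|<\sqrt\theta$ has length at most $C\delta^4$.

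*Choice of an arc.* Exclude from $J$ these $n+1$ sets, and all points within $\gamma$ of a cut. The excluded length is at most $C\gamma$, while $J$ has length at least $\delta^{5/2}$. Some remaining point $s^*$ therefore lies within $C\gamma$ of a minimizer of $\varphi$ on $J$. By Lemma 1,

$$
\varphi(s^*)\le\mu+C\delta^3. \tag{17}
$$

Let $(a,b)$ be the interval between cuts that contains $s^*$. By symmetry, assume $s_0\le a$, so that $(a,s^*]\subset J$.

By (16), each $T_\pi$ has a nonempty fiber at $s^*$, and hence over all of $(a,b)$. So the norm condition in (10) holds on $(a,b)$. By (16) and continuity, each coordinate of the branch stays in a single band over $(a,s^*]$. The arc formed by these bands satisfies

$$
\|\hat x(s)-\chi(s)\|+|\hat\varphi(s)-\varphi(s)|\le C\delta^{4/\alpha}\qquad\text{on }(a,s^*]. \tag{18}
$$

*Outcome of the bisection.* Up to an additive constant, the objective of a test at $s$ is

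$$
x\mapsto h(x)+\tfrac12(x-\hat x(s))^T(B_0-B_j)(x-\hat x(s)),
$$

and its linear term has norm at most $C$. Take $y=\chi(s)$ in (7) and use (18). For $s\in(a,s^*]$, the output $x'$ satisfies

$$
h(x')\le h(\chi(s))+C\delta^4\le\varphi(s)+C\delta^4\le\hat\varphi(s)+\delta^3.
$$

Thus every test in $(a,s^*]$ passes, including the first one at $a+\gamma$. It follows that $q>s^*$ throughout the bisection. The final $p$ has passed its test and satisfies $p\ge s^*-\gamma$.

Since $\hat\varphi$ is monotone, one of three cases occurs:

- If $\hat\varphi$ is nondecreasing, the first test gives $h(x')\le\hat\varphi(s^*)+\delta^3$.
- If $\hat\varphi$ is nonincreasing and $p\ge s^*$, the test at $p$ gives the same bound.
- If $p<s^*$, then (18) and $|\varphi'|\le4$ show that the test at $p$ gives $h(x')\le\varphi(s^*)+C\delta^3$.

In each case, (17) and (18) yield the second inequality in (14). $\square$

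**Proof of Theorem 1.** We first show by induction on $j$ that every returned point satisfies (8). For $j=0$, take $y$ equal to the warm start in (7). For $j\ge1$, a returned probe satisfies

$$
\operatorname{dist}(w-B_jx^{(i)},r\partial f(x^{(i)}))\le\delta^M+|\ell^Tx^{(i)}-s_i|+\|\tilde w-w\|\le\delta^M+\tfrac\delta2+\sqrt n\,\delta^2\le\delta.
$$

Inequality (15) also holds in the returning pass. With (13), it shows that $h(x^{(i)})$ exceeds the initial value of $h$ by at most $3\delta^4$. Replacing $\tilde w$ by $w$ costs at most $2\sqrt n\,\delta^2$. This proves (8).

For point 1, let $U_j(\delta)$ be the largest possible number of regional solves in a call at level $j$. A pass has at most $C$ arcs, each requiring $O(\log(1/\delta))$ tests. Hence

$$
U_0=1,\qquad U_j(\delta)\le(2N+1)\big(K\,U_{j-1}(\delta^M)+C\log(1/\delta)\big).
$$

Since $N,K,M,d$ do not depend on $\delta$, we obtain $U_d(\delta)\le C\log(1/\delta)$. No tolerance is smaller than $\delta^{M^d}$. Point 1 follows with $\delta=r\varepsilon=\varepsilon^3/6$.

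For point 2, consider one call, and let $x^t$ be the iterate at the start of pass $t$. Suppose Lemma 4 selects the same branch in passes $t$ and $t'\ge t+2$. Then (13) and (14) give

$$
\mu\le h(x^{t'})+C\delta^3\le h(x^{t+1})-\delta^2/9+C\delta^3\le\mu-\delta^2/9+2C\delta^3,
$$

which is impossible for small $\delta$. Each branch is therefore selected at most twice, and at most $2N$ regular passes can reach step (e). An abort thus requires an irregular pass or an abort at a lower level.

Let $\mathcal B(\tilde w)$ be the set of $s\in[-3,3]$ for which $\tilde w+s\ell$ is unstable. By Lemma 2 and Fubini's theorem, its expected length is at most $C\delta^3$. Given $\tilde w$ and everything preceding a pass, each $s_i$ is uniform on an interval of length $\delta^2$. So the probability that a given pass is started and is irregular is at most

$$
2N\delta^{5/2}/\delta^2+K\,\mathbb E|\mathcal B(\tilde w)|/\delta^2\le C\sqrt\delta.
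$$

This estimate holds conditionally on the history before the call. The run contains at most $C$ calls at positive levels, all with tolerance at most $r\varepsilon$. Its abort probability is thus at most $C\varepsilon^{3/2}\le\varepsilon$.

For point 3, relation (8) at the top level reads

$$
\operatorname{dist}(-A^TL^\perp Ax,\ r\partial f(x))\le r\varepsilon.
$$

This is (4) with $\lambda=L^\perp Ax/r$. By (3), it also gives $\operatorname{dist}(-A^TL^\perp Ax,N_{\mathcal X}(x))\le2r$. If $\|L^\perp Ax\|>\varepsilon$, dividing by this norm gives the second alternative in (5).

For point 4, a feasible $x_0$ turns the second part of (8) into

$$
rF(x)+\tfrac12\|L^\perp Ax\|^2\le rF(x_0)+r\varepsilon.
$$

Hence $F(x)\le F(x_0)+\varepsilon$ and $\|L^\perp Ax\|^2\le6r=\varepsilon^2$. $\square$

Letting the accuracy tend to zero gives a counterpart of Theorems 4 and 5 of [1], in which the penalties always diverge.

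**Theorem 2. (Unbounded penalties)** *In the setting of Theorem 1, with $\varepsilon_0\le1/2$, run the method for $\varepsilon_t=\varepsilon_0^{2^t}$, $t=0,1,\dots$, repeating any aborted run. Almost surely, all outputs $x_t$ are defined, and we have:*

1. *The expected number of regional solves needed to produce $x_0,\dots,x_t$ is at most $C\log(1/\varepsilon_t)$.*
2. *Every infeasible limit point $x^*$ satisfies $-A^TL^\perp Ax^*\in N_{\mathcal X}(x^*)$.*
3. *Every feasible limit point with $N_{\mathcal X}(x^*)\cap\operatorname{range}(A^TL^\perp)=\{0\}$ is a KKT point. That is, $-A^T\lambda^*$ is a limiting subgradient of $f$ at $x^*$ for some $\lambda^*\perp\mathcal Z$.*

**Proof.** Each stage needs at most two runs in expectation, and the bounds on the costs of successive stages grow geometrically. This gives point 1. Point 2 follows from (5), because $N_{\mathcal X}$ has a closed graph.

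For point 3, pass to a subsequence converging to $x^*$. By (3) and (4), $\operatorname{dist}(-A^T\lambda_t,N_{\mathcal X}(x_t))\le2$. If the $\lambda_t$ were unbounded, normalization would give a unit vector $u\in\operatorname{range}(L^\perp A)$ with $-A^Tu\in N_{\mathcal X}(x^*)$. Such a vector has $A^Tu=A^TL^\perp u\ne0$, contrary to the hypothesis. So a subsequence of $\lambda_t$ converges. Since $F$ is continuous, we can pass to the limit in (4). $\square$

Theorem 2 concerns residuals and limit points. It does not assert that the whole sequence of outputs converges.

## The distributed OPF algorithm

Choose the basis $e_i$ supported on individual tie lines, and assume the graph of regions is connected. Algorithm 1 is then carried out as follows:

1. Each region draws its own block of the perturbation and solves its own block of $h_0$. The linear terms require only the products $\ell_i^Tx$, which neighbors can exchange.
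2. Values of $h$ and $H$ are sums of regional and tie line terms. They are accumulated along a spanning tree, which also distributes $s_0$ and the decisions.
3. Each region fits its own coordinates, and the root of the tree fits the value coordinate. Cuts and band indices are shared.

Every regional solve thus involves a number of scalar messages that is independent of $\varepsilon$. No region transmits its constraints or its cost function. The auxiliary computations, namely least squares fits and planar decompositions of bounded size, are assumed exact.

**Theorem 3. (Uniform bound for OPF)** *Fix the grid graph, its partition, and bounds on the degree and the number of pieces of the costs in (1). Suppose the regional sets are nonempty and the regional problems are solved globally. There are $C,\varepsilon_0>0$ such that the following holds for all values of the data, all starting points in $\mathcal X$, and all $\varepsilon\le\varepsilon_0$. If $S\ge1$ bounds $\max_{\mathcal X}\|x\|$, $\|A\|$, $\max_{\mathcal X}|F|$, and the Lipschitz constant of $F$, then an $\varepsilon$-stationary point is obtained, with probability at least $1-\varepsilon$, in at most $C\log(S/\varepsilon)$ regional solves.*

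**Proof.** Admittances, loads, limits, and cost coefficients enter only as real parameters, so by (F1) the format is fixed. Replace $x$, $A$, and $F$ by $x/S$, $A/S$, and $F/S^2$. The rescaled problem satisfies Assumption 1, and Assumption 2 holds with $C_S=0$ and $\alpha=1$. Apply Theorem 1 with accuracy $\varepsilon/S^2$. Undoing the scaling multiplies each residual in (4) and (5) by at most $S^2$. $\square$

The same proof covers local solvers that satisfy Assumption 2 with fixed constants on the rescaled problems.

## Performance assessment

We now show that the order in Theorem 1 cannot be improved. A *query* specifies an arbitrary convex quadratic $q_k$ for each region. It returns a global minimizer of $F_k+q_k$ on $\mathcal X_k$, together with its cost. In the scalar example below, ties are resolved in favor of the smallest minimizer. Such queries allow any choice of penalties, multipliers, and linear perturbations.

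**Theorem 4. (Lower bound)** *There is a fixed format, with two regions, $n=2$, and $d=1$, such that the following holds for all small $\varepsilon$. Suppose a possibly randomized algorithm makes at most $T$ queries and finds an $\varepsilon$-stationary point, with probability at least $1/2$, on every problem of this format satisfying Assumption 1. Then*

$$
T\ge\tfrac12\log_3(1/\varepsilon)-O(1).
$$

**Proof.** We reduce from binary search. Let $\mathcal X_1=\mathcal X_2=[0,\frac12]$, $A=I$, $\mathcal Z=\{z:z_1=z_2\}$, and $\sigma=3\varepsilon$. For $a\in[\frac18,\frac38]$, put

$$
F_1(y)=\tfrac12y^2+g_a(y),\qquad F_2(y)=-\tfrac12y^2,\qquad g_a(y)=\max\Big\{\sigma y,\ \min\Big\{\sigma(1-y),\frac{a-y}2\Big\}\Big\}.
$$

Assumption 1 holds, with a format independent of $a$ and $\varepsilon$. On $[0,\frac12]$ we have $0\le g_a\le\sigma$. Moreover, $g_a(y)=\sigma(1-y)$ for $y\le a-2\sigma$, and $g_a(y)=\sigma y$ for $y\ge a$.

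We claim that every $\varepsilon$-stationary point has $x_1\in[a-2\sigma,a]$. If $x_1\ne x_2$, the larger coordinate is positive, so the corresponding component of any normal vector is nonnegative. The distance in the second alternative of (5) is then at least $1/\sqrt2$. Hence the first alternative holds, and $|x_1-x_2|\le\sqrt2\,\varepsilon$.

Suppose $x_1\notin[a-2\sigma,a]$. Adding the two components of (4) cancels the multiplier and gives

$$
|g_a'(x_1)+v_1+v_2|\le2\sqrt2\,\varepsilon<\sigma\qquad\text{for some }v\in N_{\mathcal X}(x).
$$

If $x_1<a-2\sigma$, then $g_a'(x_1)=-\sigma$ and $v_1,v_2\le0$. If $x_1>a$, then $g_a'(x_1)=\sigma$ and $v_1,v_2\ge0$. Both cases are impossible, which proves the claim.

Consider a query, and let $y_0$ minimize $\frac12y^2+q_1(y)$ on $[0,\frac12]$. By strong convexity and $0\le g_a\le\sigma$, all minimizers of $F_1+q_1$ lie within $\sqrt{2\sigma}$ of $y_0$. Put $\rho=\sqrt{2\sigma}+2\sigma$. The answer is the same for all $a>y_0+\rho$, and likewise for all $a<y_0-\rho$. The answer of region 2 never depends on $a$.

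Restrict $a$ to a grid of $\Omega(\varepsilon^{-1/2})$ points spaced more than $2\rho$ apart. Each query then has at most three possible answers. For fixed random choices, the algorithm has at most $3^T$ possible outputs, and each is correct for at most one grid point. Averaging over the grid and the random choices gives $3^T=\Omega(\varepsilon^{-1/2})$. $\square$

In particular, a superlinear asymptotic rate cannot hold uniformly over this format. The example belongs to the abstract class (2), and we do not claim the lower bound for each individual power network.

## Conclusions

For compact semialgebraic problems of fixed format with Lipschitz costs, and with reliable regional solvers, approximate stationarity takes $O(\log(1/\varepsilon))$ regional solves in the worst case. This order is optimal in general. The guarantee needs neither bounded penalties nor regularity of the solution, and with global regional solvers it is uniform over normalized OPF data on a fixed network.

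The result is theoretical, and no numerical performance is claimed. The recursion has depth $d$, the number of arcs can be exponential in $n$, and the solver tolerances are high powers of $\varepsilon$. We leave open whether sparsity of the network can give moderate constants, and whether the bound holds for local solvers that accept only feasible warm starts.
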